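\documentclass[fontsize=10pt,paper=letter]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm}
\usepackage{algpseudocode}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\usepackage[hidelinks]{hyperref}
\setkomafont{sectioning}{\bfseries}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\title{Short correctness proofs for hierarchical, agglomerative clustering algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Müllner proved in 2011 that the nearest-neighbor-chain algorithm, followed by a stable sort, returns a valid stepwise dendrogram, even if there are ties and even if cluster distances depend on the order of merging. We give a simpler proof of this theorem under the same hypotheses. It has two steps: (1) A sequence of merges of reciprocal nearest neighbors remains such a sequence while it is bubble-sorted by height. (2) Once it is sorted, each of its merges joins a globally closest pair. We also prove the companion theorem, the correctness of Rohlf's single linkage algorithm, from a single formula for the merging heights.
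\end{abstract}

\section{Introduction}\label{sec:introduction}

Agglomerative clustering is defined by a greedy procedure: merge two closest clusters, update the distances, and repeat. The fast algorithms find the merges in a different order and sort them afterwards. The nearest-neighbor-chain (NN-chain) algorithm \citep{Benzecri1982,Juan1982,Murtagh1985} merges clusters which are merely nearest neighbors of each other, building on the reducibility property of \citet{Bruynooghe1977} and the reciprocal neighbor method of \citet{deRham1980}. The single linkage algorithm of \citet{Rohlf1973} visits the points in the order of Prim's algorithm for a minimum spanning tree (MST).

\citet{Muellner2011} showed that reducibility alone does not make the NN-chain algorithm correct. He added a second condition and proved that the sorted output is then, row by row, a possible output of the greedy procedure. We regard this result, his Theorem~1, as the main theorem of that paper. His Theorem~4 draws the same conclusion for Rohlf's algorithm. Both of his proofs insert one row at a time into a valid dendrogram for a smaller data set and check that the result is valid again.

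The present note contributes the following:
\begin{itemize}
\item We prove the NN-chain theorem without passing to smaller data sets and without comparing two greedy runs. The idea is to carry a weaker property than validity through the sort, namely that every step merges reciprocal nearest neighbors. This can be checked on two adjacent rows, and for a sorted list it implies validity.

\item We prove the single linkage theorem directly, by an argument which treats all rows alike and needs no spanning tree.
\end{itemize}
Both theorems are Müllner's. The proofs below allow arbitrary ties and use no result from the literature.

Section~\ref{sec:defns} fixes the definitions, and Section~\ref{sec:algorithms} contains the algorithms and the proofs. Section~\ref{sec:alternatives} compares them with earlier arguments and records which ingredients were known. Section~\ref{sec:conclusion} concludes.

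\section{Data structures and the definition of the clustering methods}\label{sec:defns}

\subsection{Input and distance updates}

The input is a set $S_0$ of $N$ points with symmetric, nonnegative distances $d$. The triangle inequality is not assumed. A \emph{state} is a partition $S$ of $S_0$, whose parts are called \emph{nodes}, together with a distance between any two distinct nodes. The initial state consists of the singletons with the input distances.

Fix a \emph{distance update formula} $F$. To \emph{merge} two nodes $a,b$ is to replace them by $a\cup b$ and to set
\[
 d(a\cup b,x)=d(x,a\cup b)=F\bigl(d(a,x),d(b,x),d(a,b),|a|,|b|,|x|\bigr)
\]
for every other node $x$. Nothing else changes. In particular, \emph{the distance between two nodes is constant for as long as both exist}. Figure~\ref{fig:formula} lists five standard formulas.

\begin{figure}[ht]
\centering
\renewcommand\arraystretch{1.35}
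\begin{tabular}{ll}
\hline
Name & $d(I\cup J,K)$\\
\hline
single & $\min\{d(I,K),d(J,K)\}$\\
complete & $\max\{d(I,K),d(J,K)\}$\\
average & $\bigl(i\,d(I,K)+j\,d(J,K)\bigr)/(i+j)$\\
weighted & $\bigl(d(I,K)+d(J,K)\bigr)/2$\\
Ward & $\bigl[\bigl((i+k)\,d(I,K)^2+(j+k)\,d(J,K)^2-k\,d(I,J)^2\bigr)/(i+j+k)\bigr]^{1/2}$\\
\hline
\end{tabular}
\caption{Distance update formulas. The sizes of $I,J,K$ are $i,j,k$.}\label{fig:formula}
\end{figure}

\subsection{Output and the primitive algorithm}

A merge is recorded as a \emph{row} $(a,b,d(a,b))$, whose last entry is its \emph{height}. A \emph{run} is the list of rows of $N-1$ successive merges, starting from the initial state. The \emph{primitive algorithm} always merges two nodes whose distance is minimal in the current state, with a free choice among ties.

\begin{definition}
A \emph{valid stepwise dendrogram} is a run which the primitive algorithm can produce.
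\end{definition}

This is the notion of correctness in \citet[\S\,2.4]{Muellner2011}. Software additionally renames the nodes by integers, which plays no role here.

A \emph{nearest neighbor} of a node $x$ is any node $y\neq x$ which minimizes $d(x,y)$ in the current state. Two nodes are \emph{reciprocal nearest neighbors} if each is a nearest neighbor of the other.

\begin{definition}
A run is \emph{reciprocal} if each of its steps merges reciprocal nearest neighbors.
\end{definition}

To sort a list of rows \emph{stably} is to arrange them by nondecreasing height while keeping rows of equal height in their original order.

\section{Algorithms}\label{sec:algorithms}

\subsection{The nearest-neighbor-chain algorithm}\label{sec:NN-chain}

The algorithm is shown in Figure~\ref{fig:NN-chain}. If the last node of the chain has several nearest neighbors, its predecessor is preferred. All other choices are free.\footnote{This is the tie rule which Müllner states and uses in his proof. His pseudocode appends the predecessor once more and then deletes three entries instead of two, which amounts to the same. Directly after a merge, however, its index for the preferred node points to a node which has just been deleted. This must be read as the predecessor, for otherwise the chain can be corrupted. Take complete linkage on $p,q,q',q'',r,r',r''$ with $d(q',q'')=d(r',r'')=1$, $d(q,q')=d(r,r')=2$ and all other distances $3$. Without a preference after merges, the chain can pass through $(p,q,q',q'')$, $(p,q,r,r',r'')$ and $(p,q,r,p)$, with the last two entries merged each time. The deleted node $p$ then remains on the chain.}

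\begin{figure}[ht]
\hrule\smallskip
\begin{algorithmic}[1]
\Procedure{NN-chain-linkage}{$S_0,d$}
\State Start in the initial state, with an empty chain and an empty output list.
\While{there is more than one node}
\State If the chain is empty, append any node to it.
\State Let $(c_1,\ldots,c_k)$ be the chain.
\If{$k\geq2$ and $c_{k-1}$ is a nearest neighbor of $c_k$}
\State Append $(c_{k-1},c_k,d(c_{k-1},c_k))$ to the output list.
\State Merge $c_{k-1},c_k$ and delete the last two entries of the chain.
\Else
\State Append any nearest neighbor of $c_k$ to the chain.
\EndIf
\EndWhile
\State \Return the output list, stably sorted
\EndProcedure
\end{algorithmic}
\smallskip\hrule
\caption{The NN-chain algorithm.}\label{fig:NN-chain}
\end{figure}

\begin{theorem}[{\citealp[Theorem 1]{Muellner2011}}]\label{thm:NN-chain}
Suppose that the distance update formula has the following two properties in every state which can be reached by merges.
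\begin{itemize}
\item[\textup{(R)}] Reducibility: for distinct nodes $I,J,K$,
\[
 d(I,J)\leq\min\{d(I,K),d(J,K)\}\quad\Rightarrow\quad d(I\cup J,K)\geq\min\{d(I,K),d(J,K)\}.
\]
\item[\textup{(C)}] Commutation: for distinct nodes $I,J,K,L$, the two orders of performing the merges $(I,J)$ and $(K,L)$ give the same value of $d(I\cup J,K\cup L)$.
\end{itemize}
Then \textup{\textsc{NN-chain-linkage}} returns a valid stepwise dendrogram.
\end{theorem}

\begin{proposition}[{\citealp[Proposition 2]{Muellner2011}}]\label{prop:formulas}
The five formulas in Figure~\ref{fig:formula} satisfy \textup{(R)} and \textup{(C)}.
\end{proposition}

We use (R) in the following form. When reciprocal nearest neighbors $a,b$ are merged, every other node $x$ satisfies
\begin{equation}\label{eq:merge}
 d(a\cup b,x)\geq\min\{d(a,x),d(b,x)\}\geq d(a,b).
\end{equation}
By the first inequality, \emph{nearest neighbors persist}: if $y$ is a nearest neighbor of $x$ before this merge and $x,y\notin\{a,b\}$, then it is still one afterwards.

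\begin{proof}[Proof of Theorem~\ref{thm:NN-chain}]
The chain has the usual invariant: its entries are current nodes, each $c_{i+1}$ is a nearest neighbor of $c_i$, and the lengths $d(c_i,c_{i+1})$ strictly decrease. An extension preserves this, since it takes place only if the predecessor is not a nearest neighbor. As a state has finitely many distances, a merge follows after finitely many extensions.

The merged nodes $c_{k-1},c_k$ are reciprocal nearest neighbors. Neither equals an entry $c_i$ with $i\leq k-2$, because all distances from $c_i$ are at least $d(c_i,c_{i+1})>d(c_{k-1},c_k)$. So the remaining entries are still nodes, and the invariant holds again since nearest neighbors persist.

Thus the loop terminates and produces a reciprocal run. The next proposition completes the proof.
\end{proof}

\begin{proposition}\label{prop:sort}
Under \textup{(R)} and \textup{(C)}, stable sorting turns every reciprocal run into a valid stepwise dendrogram.
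\end{proposition}

\begin{proof}
\textbf{First step: the sorted list is a reciprocal run.}
Bubble sort obtains the stably sorted list by repeatedly exchanging adjacent rows
\[
 (a,b,\delta),\ (u,v,\varepsilon)\qquad\text{with }\delta>\varepsilon.
\]
So it suffices to show that one such exchange turns a reciprocal run into a reciprocal run.

By \eqref{eq:merge}, the new node $a\cup b$ has distance at least $\delta$ from all others, so it is neither $u$ nor~$v$. Hence $a,b,u,v$ are four distinct nodes of the state before the two merges. In that state $u,v$ are already reciprocal nearest neighbors at distance $\varepsilon$: their distances to $a$ and $b$ are at least $\delta$, and their other distances are the same as one step later. Merge them first. Since nearest neighbors persist, $a,b$ are still reciprocal nearest neighbors at distance $\delta$. Merge them second.

Both orders lead to the same state. Indeed, $d(a\cup b,u\cup v)$ agrees by (C), and for any further node $x$, each of $d(a\cup b,x)$ and $d(u\cup v,x)$ is computed from the same arguments of $F$ in both orders. The later rows are therefore unaffected.

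\textbf{Second step: a sorted reciprocal run is valid.}
Consider a row of height $\delta$ and any two nodes $x,y$ of the state just before it. From this row on, take the first row which merges $x$ or $y$, and let $\delta'$ be its height. It joins one of the two to a nearest neighbor while the other still exists. Hence
\[
 d(x,y)\geq\delta'\geq\delta.
\]
So every row merges a closest pair.
\end{proof}

It remains to check the five formulas.

\begin{proof}[Proof of Proposition~\ref{prop:formulas}]
Let $i,j,k,l$ be the sizes of $I,J,K,L$, and put $m=\min\{d(I,K),d(J,K)\}$. The first four formulas always return at least $m$. If $d(I,J)\leq m$, the numerator in Ward's formula is at least $(i+j+2k)m^2-km^2=(i+j+k)m^2$. This proves (R).

For (C), consider the four distances $d(X,Y)$ with $X\in\{I,J\}$ and $Y\in\{K,L\}$. In either order, the first four formulas yield their minimum, their maximum, their mean with weights $|X||Y|$ and their unweighted mean, respectively. For Ward's formula, write $D=d^2$. Two substitutions give
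\begin{align*}
 (i+j+k+l)\,D(I\cup J,K\cup L)={}&(i+k)D(I,K)+(j+k)D(J,K)\\
 &+(i+l)D(I,L)+(j+l)D(J,L)\\
 &-(k+l)D(I,J)-(i+j)D(K,L),
\end{align*}
which is symmetric under the exchange of $(I,J)$ with $(K,L)$.
\end{proof}

On non-Euclidean input, an arbitrary merge can make Ward's radicand negative. This does no harm: the proof of Theorem~\ref{thm:NN-chain} only ever merges reciprocal nearest neighbors, and then the radicand is at least $m^2$.

\subsection{The single linkage algorithm}\label{sec:MST}

For single linkage, the distance between two nodes is the least input distance between a point of one and a point of the other. Figure~\ref{fig:SL} shows Rohlf's algorithm in the version considered by Müllner. Each new point is recorded together with the point visited just before it, which need not be the point that realizes the recorded height.

\begin{figure}[ht]
\hrule\smallskip
\begin{algorithmic}[1]
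\Procedure{MST-linkage}{$S_0,d$}
\State Choose any $v_0\in S_0$. Set $M[s]\gets\infty$ for all $s\in S_0$.
\For{$i\gets1,\ldots,N-1$}
\State $U\gets S_0\setminus\{v_0,\ldots,v_{i-1}\}$
\State $M[s]\gets\min\{M[s],d(v_{i-1},s)\}$ for all $s\in U$
\State Choose $v_i\in U$ with minimal $M[v_i]$, and set $\delta_i\gets M[v_i]$.
\EndFor
\State Stably sort the list of rows $(v_{i-1},v_i,\delta_i)$, $i=1,\ldots,N-1$.
\For{each row in the sorted order}
\State Replace its two points by the nodes which contain them, and unite these nodes.
\EndFor
\State \Return the resulting list
\EndProcedure
\end{algorithmic}
\smallskip\hrule
\caption{Rohlf's algorithm.}\label{fig:SL}
\end{figure}

\begin{theorem}[{\citealp[Theorem 4]{Muellner2011}}]\label{thm:SL}
\textup{\textsc{MST-linkage}} returns a valid stepwise dendrogram for single linkage.
\end{theorem}

\begin{proof}
When $v_i$ is chosen, $M[s]=\min_{p<i}d(v_p,s)$ for all $s\in U$. Therefore
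\begin{equation}\label{eq:gap}
 \delta_i=\min_{p<i\leq q}d(v_p,v_q),\qquad\text{and the minimum is attained with }q=i.
\end{equation}
Write $v_0,\ldots,v_{N-1}$ on a line, and call the space between $v_{i-1}$ and $v_i$ \emph{gap $i$}. Then $\delta_i$ is the least distance across gap $i$. The row $(v_{i-1},v_i,\delta_i)$ closes this gap, so the nodes are always the intervals into which the open gaps cut the line.

Consider the moment just before gap $i$ is closed. Any two points in different nodes are separated by an open gap $j$, so their distance is at least $\delta_j\geq\delta_i$. On the other hand, choose $p<i$ with $d(v_p,v_i)=\delta_i$. Every gap $j$ with $p<j<i$ separates $v_p$ from $v_i$, so $\delta_j\leq\delta_i$, and by stability this gap is already closed. Hence $v_p$ lies in the node of $v_{i-1}$. The two nodes at gap $i$ thus have distance exactly $\delta_i$ and form a closest pair.
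\end{proof}

\section{Alternative proofs}\label{sec:alternatives}

Müllner's own argument is the only earlier proof of Theorem~\ref{thm:NN-chain} in full generality that we know. It is an induction on $N$. He shows that after the first merge, the algorithm behaves as if it were started afresh on the contracted data set. He then inserts the first row into a valid dendrogram for that set and verifies the rows before, at and after the insertion point. For the last of these parts he moves the row by transpositions and checks that the distances agree \citep[Proposition~3]{Muellner2011}. The last paragraph of our first step is this check, and the chain invariant is classical. What we add is that an exchange of two rows in the wrong order also preserves reciprocity. Together with the second step, this replaces the induction on $N$, the restart argument and the insertion proposition.

A similar induction is used by \citet[Theorem~1]{Sumengen2021} and, for a related greedy procedure, by \citet[Lemma~3.2]{Mamano2019}. These proofs work without ties and with distances that do not depend on the order of the merges. The shortest argument that we know for the case without ties is given by \citet[Theorem~4.5]{KejriwalTang}, in the setting of entity resolution: two merges of reciprocal nearest neighbors commute, so by Newman's lemma all runs have the same result. That commutation is closely related to our first step. With ties, however, the hierarchy is not unique, as three equidistant points show. Our proof needs neither uniqueness nor Newman's lemma, because it rearranges the one run which is given.

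\citet[Lemma~4]{TeraHAC} allow ties and also approximate merges. The idea in our second step, to look at the first merge which involves $x$ or $y$, appears in their proof. There it is combined with an auxiliary quantity for each cluster and a descent into a subtree of the dendrogram. They assume that the linkage is a function of two sets and that the conclusion of (R) holds unconditionally. The first assumption excludes the weighted scheme, and the second excludes Ward's.

For single linkage, the connection between clusters and intervals in Prim's order is well known. It occurs within Müllner's proof; see also \citet{Havens2009} and \citet[\S\,4]{BroutinMarckert}. \citet[Proposition~2]{ZhuStuetzle} handle ties by cutting the latest of the longest MST edges first, which is the top-down counterpart of stable sorting. They rely on the correspondence between spanning trees and single linkage due to \citet{GowerRoss}. Müllner avoids the tree by proving a stronger statement for all initial segments of Prim's order, by an induction with three cases. Our proof reads both the lower bound and its attainment off \eqref{eq:gap}.

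\section{Conclusion}\label{sec:conclusion}

The NN-chain algorithm is correct because reciprocal runs survive bubble sort and sorted reciprocal runs are greedy. Each hypothesis has a visible role: (R) makes nearest neighbors persist and keeps a node from being used below the height at which it was created, (C) makes both orders of two merges reach the same state, and stability ensures that rows of equal height are never exchanged. Proposition~\ref{prop:sort} does not mention the chain, so it applies to every algorithm which merges reciprocal nearest neighbors, however it finds them.

\end{document}
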